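# Almost Arbitrary Equilibrium Selection Between the Coupling Bounds of an Epidemic Coordination Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone coupling lets a game with a dynamic environment inherit the long-run behavior of a static game. Collins, Xu, and Brown applied this idea to a network coordination game driven by an SIS epidemic with curing rate $\gamma$ and infection rates $\beta_0>\beta_1>\gamma$. Under log-linear learning with vanishing noise, their argument selects universal precaution when the incentive $\lambda$ exceeds $\gamma/\beta_1$, and no precaution when it is below $\gamma/\beta_0$. We show that almost anything can happen in between. For every measurable subset of this interval, some connected simple graph selects universal precaution on the subset and no precaution on the rest of the interval, apart from a set of incentives of arbitrarily small measure. Any finite pattern that avoids one exceptional incentive is realized exactly. In particular, raising the incentive can replace universal precaution by none, arbitrarily many times on one network. The smallest increase that excludes such a reversal on all networks is exactly $\gamma/\beta_1-\gamma/\beta_0$.

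## I. Introduction

A population choosing a convention often changes the conditions that made the convention attractive. Precautions against a disease are a standard example. People like to act as their neighbors do, and precautions are worth more when the disease is common, but widespread precautions make it rare.

When payoffs are fixed, stochastic stability predicts which convention prevails [3]. In a network coordination game under log-linear learning, the potential maximizer is selected [4]. As the payoff of one convention rises, the prediction switches once, at a threshold that is the same on every network.

Collins, Xu, and Brown [1], extending [2], carried such predictions over to history-dependent games by coupling them to static ones. Their epidemic model, SISGCG, adds the prevalence of an SIS disease to a fixed incentive $\lambda$ for the safe convention. The coupling replaces the prevalence by its least favorable value. It therefore decides the outcome for large and for small $\lambda$, and leaves a window in between. It is natural to expect a finer analysis to find a threshold inside this window, perhaps one depending on the network.

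Feedback is known to cause counterintuitive effects in other models. It can produce oscillations [5]. Greater transmissibility can shrink an outbreak [6] or eliminate a disease [8], faster learning can increase infection [7], and greater rationality can destabilize a disease-free state [9]. For stochastic stability, Bergin and Lipman [10] showed that freely chosen state-dependent mistake rates make the selected outcome arbitrary. We know of no earlier result that prescribes the selected convention as a function of a payoff parameter by choosing only the network.

In this paper, we prove such a result for the unmodified SISGCG model, for all rates $0<\gamma<\beta_1<\beta_0$. Inside the window, any measurable pattern of the two conventions occurs on some graph, up to a set of arbitrarily small measure. Hence neither coupling bound can be improved over the class of all graphs, and on a given graph there need be no threshold to find.

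The construction makes an invasion depend on intermediate equilibria, which serve as stepping stones. If the invading action is too attractive, most of the population adopts it prematurely. The epidemic then turns against the invader, and the stepping stones are erased. Stepping stones are Ellison's idea [11], and the spread of an action along slowly widening paths follows Morris [12]. Our probability estimates apply the coupling of [1] to parts of the network.

## II. Model

### A. Game Formulation

Fix $0<\gamma<\beta_1<\beta_0$ and a step length $h>0$. Let $G=(N,E)$ be a finite simple graph on $n$ agents. In a profile $a\in\{0,1\}^N$, action $1$ is the safe convention. The infected fraction obeys

$$\dot I=I\big(\beta(a)(1-I)-\gamma\big),\qquad \beta(a)=\frac1n\sum_{v\in N}\beta_{a_v}.\tag{1}$$

Let $\mathcal N_v$ be the neighborhood of $v$, and let $n_v(c)$ count its members playing $c$. The utilities are

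$$U_v(1)=q\,n_v(1),\qquad U_v(0)=n_v(0),\qquad q=\lambda+I.$$

At each step, a uniformly random agent $v$ chooses action $c$ with probability proportional to $\exp(U_v(c)/\tau)$. Then (1) runs for time $h$ at the new profile. The *state* $(a^t,I(t))$ is a Markov process.

**Definition 1.** The graph $G$ *selects* the unanimous profile $\vec d$ at $\lambda$ if, for every initial profile and every $I(0)\in(0,1]$,

$$\lim_{\tau\to0}\ \liminf_{t\to\infty}\ \Pr(a^t=\vec d\,)=1.$$

This is strict stochastic stability, with the waiting time allowed to depend on $\tau$.

### B. Properties of the Environment

Equation (1) is linear in $1/I$. Thus $I$ moves monotonically and exponentially fast toward $I^*(a)=1-\gamma/\beta(a)$. Put

$$\lambda_d=\gamma/\beta_d,\qquad I_d=I^*(\vec d\,)=1-\lambda_d,\qquad \Delta=\lambda_1-\lambda_0.$$

Whatever is played, $I$ enters any given neighborhood of $[I_1,I_0]$ within a deterministic time and stays there.

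The *strength* of action $1$ is $q$, and that of action $0$ is $1/q$. If $c$ has strength $s$, its *advantage* is

$$U_v(c)-U_v(1-c)=\omega\big((1+s)\,n_v(c)-\deg v\big),\tag{2}$$

where $\omega=1$ for $c=1$ and $\omega=1/s$ for $c=0$. The advantage is nondecreasing in $s$ and in $n_v(c)$.

When the opposite convention has long prevailed, the strength of $c$ is close to $s_c(\lambda)$, where

$$s_1(\lambda)=\lambda+I_0,\qquad s_0(\lambda)=\frac1{\lambda+I_1}.$$

Both exceed $1$ in the *window* $(\lambda_0,\lambda_1)$. Let $\lambda^*$ be the unique point of the window at which they are equal.

### C. The Coupling Bounds

The following proposition records what the method of [1] gives.

**Proposition 1.** Let $G$ have no isolated vertices.

1. $G$ selects $\vec1$ if $\lambda>\lambda_1$, and $\vec0$ if $\lambda<\lambda_0$.
2. If $\lambda'\ge\lambda+\Delta$ and $I(0)\in[I_1,I_0]$, then play at $\lambda'$ stochastically dominates play at $\lambda$ from the same initial state.

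*Proof.* Drive two processes with the same revising agents and the same uniform random numbers. If $q\le q'$ at all times, then $a^t\le a'^t$ is preserved.

For $\lambda>\lambda_1$, eventually $q\ge\bar q$ for a constant $\bar q>1$. The static game at $\bar q$ has an exact potential that assigns $\bar q$ to each $1$–$1$ edge and $1$ to each $0$–$0$ edge. Its Gibbs law concentrates on $\vec1$ as $\tau\to0$. The case $\lambda<\lambda_0$ is symmetric. In part 2, $q'\ge\lambda'+I_1\ge\lambda+I_0\ge q$. ∎

The hypothesis of [1, Prop. 6] is printed as $\lambda+\gamma/\beta_1>1$. Its reference game has $I=1-\gamma/\beta_1$, so the inequality needed is $\lambda>\gamma/\beta_1$, which is also the one used in the experiment there. For the rates of that experiment, the window is $(5/18,\,5/9)$.

## III. Main Contribution

We state the main theorem and its consequences here. The network is built in Section IV and analyzed in Section V.

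**Theorem 1.** Let $0<\gamma<\beta_1<\beta_0$ and $h>0$. Let $\Lambda_0,\Lambda_1$ be disjoint, compact, nowhere dense subsets of $(\lambda_0,\lambda_1)\setminus\{\lambda^*\}$. Then there is a finite connected simple graph that selects $\vec0$ at every $\lambda\in\Lambda_0$ and $\vec1$ at every $\lambda\in\Lambda_1$.

Finite sets are allowed, so the selected convention can alternate any finite number of times. One graph can select $\vec1$ just above $\lambda_0$ and $\vec0$ just below $\lambda_1$. Nowhere dense sets can also fill nearly all of the window, which gives the next result.

**Corollary 1.** Let $\Lambda\subseteq(\lambda_0,\lambda_1)$ be measurable and let $\delta>0$. Outside a set of incentives of measure less than $\delta$, some finite connected simple graph selects $\vec1$ on $\Lambda$ and $\vec0$ on the rest of the window.

*Proof.* Delete $\lambda^*$ and the rationals from $\Lambda$ and from its complement in the window. By inner regularity, the remainders contain compact sets whose union misses measure less than $\delta$. These sets contain no rationals, so they are nowhere dense. Apply Theorem 1. ∎

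The second part of Proposition 1 is also sharp.

**Corollary 2.** Let $\delta>0$. There exist a connected graph and an incentive $\lambda$ such that $\vec1$ is selected at $\lambda$ and $\vec0$ at $\lambda+\delta$ if and only if $\delta<\Delta$.

*Proof.* Proposition 1 excludes $\delta\ge\Delta$. If $\delta<\Delta$, choose $\lambda$ and $\lambda+\delta$ in the window, both different from $\lambda^*$, and apply Theorem 1. ∎

In Corollary 2, the second game pays at least as much for precaution after every history. Nevertheless, its limiting prevalence is the largest possible value $I_0$, while that of the first game is the smallest value $I_1$. Thus the static reference game in [1, Thm. 1] cannot in general be replaced by a history-dependent game compared history by history.

## IV. Constructing the Network

Assume that $\Lambda=\Lambda_0\cup\Lambda_1$ is nonempty. The set $\Sigma=s_0(\Lambda)\cup s_1(\Lambda)$ is a compact, nowhere dense subset of $D=(1,1/(1-\Delta))$.

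### A. Choosing the Barriers

The network will present an invader with a barrier that depends on its strength. The same barrier function must serve both actions, and the next lemma shows that this causes no conflict.

**Lemma 1.** There is a continuous $\varphi:D\to\mathbb R$ such that $\varphi(s_{1-d}(\lambda))-\varphi(s_d(\lambda))=1$ for both $d$ and all $\lambda\in\Lambda_d$.

*Proof.* The map $g(s)=\Delta+1/s$ sends $D$ into itself and sends $s_0(\lambda)$ to $s_1(\lambda)$. It fixes $s^*=s_0(\lambda^*)>1$, and $|g(s)-s^*|\le|s-s^*|/s^*$.

Choose a continuous $\psi$ equal to $1$ on $s_0(\Lambda_1)$, to $-1$ on $s_0(\Lambda_0)$, and to $0$ near $s^*$. The sum $\varphi=\sum_{k\ge0}\psi\circ g^k$ over the iterates of $g$ has finitely many nonzero terms. It satisfies $\varphi-\varphi\circ g=\psi$, as required. ∎

Put $S=2/(1-\Delta)$. Choose $\eta>0$ with $1+4\eta<\min\Sigma$ and $6\eta(1+S)<1$. Choose a grid

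$$1+3\eta<\theta_1<\dots<\theta_{m+1}$$

in $D\setminus\Sigma$ with $\Sigma\subset(\theta_1,\theta_{m+1})$. We call $(\theta_i,\theta_{i+1})$ *band $i$*, and set

$$\kappa_i=\frac{\theta_{i+1}-\theta_i}{\theta_i\theta_{i+1}-1},\qquad V_i=\frac{\theta_i+1}{\theta_i\theta_{i+1}-1}.\tag{3}$$

Since $\Sigma$ is nowhere dense, we can take the grid so fine that every $\kappa_i<\eta$ and $\varphi$ varies by less than $1/2$ on each closed band.

Next fix a small $\varepsilon\in(0,\eta)$, and finally a large integer $M$. The symbols $O,\Omega,\Theta,o$ refer to $M\to\infty$. Their constants do not depend on $\tau$ or on $\lambda\in\Lambda$.

Let $B_i=M^{\alpha_i}$, where $\alpha_i\in[1.4,1.5]$ is a strictly increasing affine function of $\varphi(\theta_i)$. Lemma 1 gives

$$\lambda\in\Lambda_d,\quad s_d(\lambda)\text{ in band }k,\quad s_{1-d}(\lambda)\text{ in band }j\quad\Longrightarrow\quad B_k=o(B_j).\tag{4}$$

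Let $r_i$ and $p_i$ be rounded powers of $M$ whose fixed exponents decrease strictly along the list

$$M^{0.65},\ r_1,\ p_1,\ r_2,\ p_2,\ \dots,\ r_m,\ p_m,\ M^{0.6}.\tag{5}$$

### B. The Components

A *class* is an independent set of agents. *Joining* two classes adds all edges between them, and in a *path of classes* consecutive classes are joined. All sizes are rounded up, which changes their ratios by factors $1+o(1)$.

A *ramp* from a class $Y_0$ is a path $Y_0,Y_1,\dots$ with

$$|Y_{2k}|=\min\{M,(1+\eta)^k|Y_0|\},\qquad |Y_{2k+1}|=\min\{M,(1+\eta)^k\eta M\}.$$

It ends once four consecutive classes have size $M$.

**The ring** stores the current convention. Take classes $O_1,\dots,O_m$ with $|O_i|=p_i$. Start a ramp from each $O_i$ and join its last class to $O_{i+1}$, cyclically. Let $R$ be the second-to-last class of the first ramp.

**The cells** are the stepping stones. Write $V_i=\ell-2+\rho$ with an integer $\ell\ge2$ and $\rho\in(0,1]$. A cell of type $i$ is a path $X_1,\dots,X_\ell$ of classes of size $p_i$, except that $|X_\ell|=\rho p_i$. There are $\lfloor M/p_i\rfloor$ such cells. Let $K_i$ be the union of their first classes, so that $|K_i|=(1-o(1))M$. Join $K_i$ to $O_i$ and to a new class $W_i$ of size $\kappa_ip_i$.

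**The fuses** set the barriers. Fuse $i$ is a path $W_i=C_0,C_1,\dots,C_{2L+1}$ with

$$|C_{2k}|=|W_i|,\qquad |C_{2k+1}|=(1+\eta)^{-k}M.$$

Here $L$ is the least integer with $(1+\eta)^{-L}M\le B_i/p_i$.

**The alarm** controls the epidemic. It has three parts.

- The *spine* consists of classes $Q_1,\dots,Q_m$ of size $M$ and of ramps from $R,Q_1,\dots,Q_m$. The last classes of the first $m$ ramps are joined to $Q_1,\dots,Q_m$, respectively. The last class of the final ramp is called $F$. The class $R$ is not part of the alarm.
- *Trigger $i$* consists of the new classes of a path $Q_i=Z_0,Z_1,\dots,Z_{2L+1}$ with $|Z_k|=M\theta_i^{-\lfloor k/2\rfloor}$. Here $L$ is the least integer with $M\theta_i^{-L}\le r_i$.
- A class $H$ of size $M$ is joined to $F$. Each member of $H$ has $\eta M$ *leaves* of its own. The leaves belong to no class.

The graph is connected and simple. It has $\Theta(M^2)$ leaves and $O(M\log M)$ other agents. We call the latter *core agents*; their degrees are $O(M)$.

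Let $\operatorname{vol}(A)$ be the sum of the degrees in $A$. The classes have the following volumes.

| Location of the class | Volume |
|---|---|
| ring | $\Omega(M^{1.6})$ |
| cell of type $i$ | $\Theta(p_i^2)$ |
| fuse $i$ | $\Omega(B_i)$, and $\Theta(B_i)$ for the last class |
| spine or $H$ | $\Theta(M^2)$ |
| trigger $i$ | $\Omega(r_i^2)$, and $\Theta(r_i^2)$ for the last class |

### C. How Actions Spread

Say that $X$ *drives* $Y$ if they are joined and $|X|\ge\deg(v)/(2+2\eta)$ for $v\in Y$. By (2), if all of $X$ plays an action of strength at least $1+2\eta$, that action is a best response in $Y$. The sizes above give the following facts.

- **(P1)** Each ring class drives the next. The class $R$ drives the first spine class, and each spine class drives the next.
- **(P2)** $O_i$ drives the first class of each cell of type $i$, and each cell class drives the next. The set $K_i$ drives both $O_i$ and $W_i$. Adjacent fuse classes drive each other.
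- **(P3)** In trigger $i$, $Z_{k-1}$ drives $Z_k$, and $Z_1$ drives $Q_i$. For $1\le k\le2L$, the neighbors of $Z_k$ satisfy $|Z_{k-1}|/|Z_{k+1}|=\theta_i+o(1)$.
- **(P4)** If all of $F$ plays an action of strength at least $1/S$, that action is a best response in $H$.

## V. Proving the Main Theorem

### A. Notation for the Proofs

Fix $\lambda\in\Lambda$ and an action $c$. Put $d=1-c$, and let $j$ be the band containing $s_c=s_c(\lambda)$. Everything below applies to either choice of $c$. Probability estimates are for fixed large $M$ and $\tau\to0$, so factors such as $2^n$ are absorbed into exponentials.

A state is *admissible* if $I\in[I_1-\varepsilon,I_0+\varepsilon]$. After a deterministic time all states are admissible, and we consider only such states.

Put $s^\pm=s_c\pm\sqrt\varepsilon$. For small $\varepsilon$, admissible values of $I$ are bounded away from zero, both strengths lie in $[1/S,S]$, and the strength of $c$ is at most $s^+$. Moreover, $s^\pm$ lie in band $j$, at a distance from its ends that is bounded below independently of $\varepsilon$ and $\lambda$.

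We use three further terms.

- A set $A$ is *thin in* $Y$ if $|A\cap Y|\le\varepsilon|Y|$. We call $Y$ *thin* if the set of agents playing $c$ is thin in $Y$.
- A state is *guarded* if all ring classes, all sets $K_i$, and the single class $W_j$ are thin.
- A state is *$d$-calm* if at most $M^{1.35}$ leaves play $c$ and $|I-I_d|\le M^{-0.6}$.

The bound on the leaves implies $|I^*(a)-I_d|=O(M^{-0.65})$. Hence a $d$-calm state stays $d$-calm until that bound is violated. In particular, revisions by core agents preserve calmness. In a $d$-calm state, the strength of $c$ is at least $s^->1+2\eta$.

### B. Local Couplings

We first localize the coupling of [1]. Let $e(A)$ be the number of edges inside $A$. The *schedule* is the sequence of revising agents.

**Lemma 2.** Let $X\subseteq N$, $J\ge0$, and $f_v\in\mathbb R$ for $v\in X$. Let $A_t$ be the set of agents in $X$ playing $c$. Suppose that before a stopping time $\zeta$, the advantage of $c$ for each $v\in X$ is at most $J|\mathcal N_v\cap A_t|-f_v$. Let $\hat A_t$ be the log-linear chain on subsets of $X$ with potential

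$$\Psi(A)=J\,e(A)-\sum_{v\in A}f_v,$$

started at $A_0$, using the same schedule and ignoring revisions outside $X$.

1. The chains can be coupled so that $A_t\subseteq\hat A_t$ for $t\le\zeta$. If "at most" is replaced by "at least", the inclusion is reversed.
2. Given the schedule, such comparison chains on disjoint sets are independent.
3. If $A_0=\emptyset$, then $\Pr(\hat A_t=A\mid\text{schedule})\le e^{\Psi(A)/\tau}$ for all $t$ and $A$.

*Proof.* Use one fresh uniform random number at each step, shared by all chains. The probability of choosing an action increases with its advantage, so part 1 follows by induction. Given the schedule, chains on disjoint sets use disjoint random numbers, which gives part 2.

Each single-agent update preserves the measure $e^{\Psi/\tau}$. Since $\Psi(\emptyset)=0$, this measure is at least the point mass at $\emptyset$. This gives part 3. ∎

Usually we know a bound $s$ on the strength of $c$, and a bound $z_v$ on the number of neighbors of $v$ outside $X$ that play $c$. By (2), Lemma 2 then applies with $\Psi=\omega\Phi$, where

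$$\Phi(A)=(1+s)\Big(e(A)+\sum_{v\in A}z_v\Big)-\operatorname{vol}(A).\tag{6}$$

We speak of an *upper* or a *lower* chain according to the direction of the bounds.

**Definition 2.** A comparison chain has a *well*, with certain classes as its *walls*, if $\Psi(A)\le-\Omega(\operatorname{vol}A)$ whenever $A$ contains at most a $2\varepsilon$ fraction of each wall.

**Lemma 3.** Suppose a chain starts at $\emptyset$ and has a well whose walls have volume $\Omega(\Gamma)$. Let $T\le e^{o(\Gamma)/\tau}$. Given the schedule, the probability that $\hat A_t$ fails to be thin in some wall at some time $t\le T$ is at most $e^{-\Omega(\Gamma)/\tau}$. Moreover, $\Pr(\hat A_t\ne\emptyset)\to0$ uniformly in $t\le T$. If there are no walls, the last statement holds uniformly in all $t$.

*Proof.* The first set that fails to be thin contains at most $\varepsilon|Y|+1\le2\varepsilon|Y|$ members of each wall $Y$, and it has volume $\Omega(\Gamma)$. Lemma 2 bounds the probability of reaching such a set by $T2^ne^{-\Omega(\Gamma)/\tau}$. Every nonempty set that is thin in all walls has negative potential, so its probability also tends to zero. ∎

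### C. The Potential Wells

**Lemma 4.** For small $\varepsilon$ and large $M$, the following hold. Parts (a)–(c) concern upper chains for $c$.

**(a)** With strength bound $S$, each of the following has a well whose walls are all of its classes: the ring, while all $K_i$ are thin; fuse $i$, while $K_i$ is thin; a cell of type $i$, while $O_i$ is thin; and the alarm, while $R$ is thin.

**(b)** With strength bound $s^+$, while $R$ is thin, the alarm has a well whose walls are its classes outside the triggers $i>j$.

**(c)** With strength bound $s^+$, while $O_i$ and $W_j$ are thin, a cell of type $i\ge j$ has a well with no walls.

**(d)** While $c$ has strength at least $s^-$ and is played by at least a $1-\varepsilon$ fraction of $W_j$, the lower chain on a cell of type $j$ has the whole cell as its unique potential maximizer.

**(e)** While $d$ has strength at most $1/(1+2\eta)$, the upper chain for $d$ on any fuse has a well whose walls are all of its classes.

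*Proof.* (a) Charge each edge counted in the parentheses of (6) to a core endpoint in $A$. Only three kinds of core agents have neighbors outside the walls and the sets assumed thin. These are the members of $R$, of a cell's first class, and of $H$. Such neighbors form at most an $\eta$ fraction of their neighborhoods. Thus each $v$ is charged at most $(\eta+2\varepsilon)\deg v$, and $\Phi(A)\le-\operatorname{vol}(A)/2$.

(b) In a trigger $i>j$, charge each internal edge to its endpoint nearer $Q_i$. Charge the edges between $Z_1$ and $Q_i$ to $Z_1$. By (P3), a member $v$ of this trigger is charged at most

$$\Big(\frac1{1+\theta_i}+2\varepsilon+o(1)\Big)\deg v.$$

Since $s^+$ is below $\theta_i$ by a fixed margin, the coefficient is below $1/(1+s^+)$ by a fixed margin. Charge all other edges as in (a).

(c) and (d). We compute $\Phi/p_i^2$ on unions of classes, omitting errors that vanish as $\varepsilon\to0$ and $M\to\infty$. Thus $s=s_c<\theta_{i+1}$, no member of $O_i$ plays $c$, and a fraction $y\in\{0,1\}$ of $W_i$ plays $c$. By (3), the whole cell has value

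$$u=(s-1)V_i-1-\kappa_i+(1+s)\kappa_iy=\begin{cases}V_i(s-\theta_{i+1}),&y=0,\\ (V_i+\kappa_i)(s-\theta_i),&y=1.\end{cases}$$

The value of a union of classes is the sum of the values of its maximal intervals of consecutive classes. The proper intervals are of three kinds.

- An interval that contains $X_1$ but not $X_\ell$ has value at most $u-\rho$.
- The class $X_\ell$ alone has value $-\rho$.
- Any other proper interval avoids $X_1$ and requires $V_i>1$. Its value is at most
$$(\theta_{i+1}-1)(V_i-1)-1=\kappa_i-(\theta_{i+1}-1)<-2\eta.$$

Hence every nonempty union has negative value if $u<0$, and the whole cell is the unique best union if $u>0$. The margins are independent of $\varepsilon$ and $M$, so they survive the omitted errors.

In (c), we have $y=0$ if $i=j$, and may take $y=1$ if $i>j$. Both cases give $u<0$. In (d), we have $i=j$ and $y=1$, so $u>0$.

Finally, $\Phi(A)$ and $\operatorname{vol}(A)$ are affine in each of the fractions $|A\cap X_k|/|X_k|$ separately. They therefore equal their expectations on the random union that includes each class independently with that probability. This extends both conclusions to all subsets of the cell.

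(e) The set $K_i$ forms at most half of the neighborhood of $W_i$. So every fuse agent is charged at most $(1/2+2\varepsilon)\deg v$. For small $\varepsilon$, we have $\big(1+\frac1{1+2\eta}\big)\big(\frac12+2\varepsilon\big)<1$. ∎

### D. Inexpensive Sequences of Revisions

A *script* from a given state is a finite list of revising agents and their choices. Its *cost* is the total utility lost relative to best responses. A script of length $L$ and cost $r$ is followed with probability at least $(2n)^{-L}e^{-r/\tau}$. All scripts below have lengths bounded independently of $\tau$ and of the starting state.

Suppose that every state in some set has a script of cost at most $r$ leading to a target, and let $r'>r$. Split a given interval of $e^{r'/\tau}$ steps into blocks of the maximal script length, and attempt a script in each block. The probability of spending the interval in the set without meeting the target is then *negligible*, meaning that it decays faster than $e^{-C/\tau}$ for every $C$.

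To *wait* is to let every leaf copy its neighbor, and then to reselect one leaf until $|I-I^*(a)|\le1/n$. This costs nothing. A *frozen best response* is a best response at the value of $q$ reached at the end of a wait. While only core agents revise, $q$ stays within $O(\log M/M)$ of that value. Hence $O(M\log M)$ frozen best responses by core agents cost $O(M\log^2M)$ in total.

**Lemma 5.** The following scripts exist.

**(a)** From any state, at cost $O(M\log^2M)$, one reaches a state that is $b$-calm for some action $b$ and in which all leaves play $b$. Only alarm agents revise, and the script ends with a wait.

**(b)** From a $d$-calm state in which a whole ring class plays $c$, one reaches $\vec c$ at no cost.

**(c)** From a $d$-calm state, one reaches a $c$-calm state at cost $O(r_j^2)$, with only alarm agents revising. The cost is zero if a whole spine class already plays $c$.

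**(d)** From any state, one reaches $\vec0$ or $\vec1$ at cost $O(M^{1.3})$.

**(e)** From a guarded state, one reaches $\vec d$ at cost $O(r_j^2)$.

**(f)** From a guarded state, at cost $O(M\log^2M)$, one reaches a state in which the whole alarm plays $d$.

*Proof.* (a) Wait. The members of $F$ have the same neighbors, so let them take a common frozen best response $b$. Let $H$ follow by (P4), and wait again.

(b) Using (P1)–(P4), convert the ring, cells, fuses, spine, triggers, and $H$, in that order. The state remains $d$-calm throughout. Convert the leaves last.

(c) Switch the last class of trigger $j$ to $c$, at cost $O(r_j^2)$. Since $s^->\theta_j$, (P3) carries $c$ to $Q_j$ at no cost. From any spine class, (P1) and (P4) carry it to $H$. Then wait.

(d) Apply (a), obtaining a $b$-calm state, and let $R$ take a common frozen best response. If that response is $1-b$, apply (b). Otherwise use (c) to reach a $(1-b)$-calm state. The class $R$ still plays $b$, so (b) leads to $\vec b$.

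(e) In a guarded state, at most an $\eta+\varepsilon$ fraction of the neighbors of $R$ play $c$. So all of $R$ can switch to $d$ at no cost. Apply (a), and then (c) if necessary, to obtain a $c$-calm state. Apply (b) with the actions exchanged.

(f) As in (e), switch $R$ to $d$ and apply (a). If the state is $c$-calm, finish by (b).

Otherwise all leaves play $d$. We now use frozen best responses among the core agents of the alarm. First switch agents to $d$ as long as any of them strictly prefers to switch. Then switch agents to $c$ as long as any of them weakly prefers to switch. Each agent moves at most twice. By monotonicity, each of these agents now plays $c$ exactly when $c$ is a frozen best response for it. In particular, every alarm class is unanimous.

If a spine class plays $c$, use the free case of (c), followed by (b). Otherwise the spine plays $d$, and so does $H$.

Suppose that some trigger $i$ still has a class playing $c$, and let $Z_k$ be the one with least index. Then $Z_{k-1}$ plays $d$, so $Z_k$ is not the last class, and the frozen strength of $c$ is at least $\theta_i-o(1)$. This strength lies in $[s^-,s^+]$, so it exceeds $\theta_i$ by a fixed margin. By (P3), $c$ is then a frozen best response in $Z_{k-1}$, a contradiction. Thus the whole alarm plays $d$. ∎

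### E. How Long a Convention Lasts

The next lemma shows that an invader whose strength lies in band $j$ cannot exploit any fuse cheaper than fuse $j$.

**Lemma 6.** There is a horizon $T=e^{\Omega(B_j)/\tau}$ such that, starting from the profile $\vec d$, we have $\Pr(a^t=\vec d\,)\to1$ uniformly in $t\le T$ and in the admissible initial prevalence.

*Proof.* Let $\zeta$ be the first time at which the state is not guarded. Put $T_1=\lceil\exp(r_j^2\log M/\tau)\rceil$.

*Step 1: the first $T_1$ steps.* Compare the ring, the fuses, and the cells of types $i<j$ with the chains of Lemma 4(a). Compare the other cells with the chains of Lemma 4(c). These comparisons hold up to $\zeta$. By (5), every wall involved has volume larger than $r_j^2\log M$ by a power of $M$. Lemma 3 gives, uniformly in $t\le T_1$,

$$\Pr(\zeta\ge t\text{ and some agent outside the alarm plays }c\text{ at time }t)\to0.\tag{7}$$

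We also claim that

$$\Pr(\zeta\le T_1)\le e^{-\Omega(B_j)/\tau}.\tag{8}$$

Lemma 3 gives this bound for a failure of thinness in a ring class or in $W_j$. It remains to treat the sets $K_i$.

For the chain on any one cell, any subset $A$ of that cell, and any $t\le T_1$,

$$\Pr(\hat A_t=A\mid\text{schedule})\le e^{-\Omega(\operatorname{vol}A)/\tau}.\tag{9}$$

If $A$ is thin in all walls, this follows from Lemma 2. Otherwise Lemma 3 bounds the probability by $e^{-\Omega(p_i^2)/\tau}$, while $\operatorname{vol}(A)=O(p_i^2)$.

By conditional independence, (9) also holds for the union of the chains on all cells of type $i$. A set that is not thin in $K_i$ has volume $\Omega(Mp_i)=\Omega(M^{1.6})$. A union bound over sets and times proves (8).

*Step 2: the state stays guarded.* Let $T$ be the integer part of the inverse square root of the bound in (8). If $\zeta\le T$, one of two events occurs. Either $\vec d$ was played at most $T_1$ steps before $\zeta$, or the process spent $T_1$ consecutive steps in guarded states without playing $\vec d$.

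By (8) and the Markov property, the first event has probability at most $(T+1)/T^2$. By Lemma 5(e), the second has negligible probability. Thus $\Pr(\zeta\le T)\to0$.

*Step 3: play is unanimous.* Fix $t\le T$. Let $\sigma$ be the first time at or after $\max\{0,t-T_1\}$ at which $\vec d$ is played. By Step 2 and Lemma 5(e), $\sigma\le t$ with probability tending to one. Applying (7) from the stopping time $\sigma$ shows that, with probability tending to one, everyone outside the alarm plays $d$ at time $t$.

For the alarm, put $T_0=\lceil\exp(M^{1.1}/\tau)\rceil$. Let $\sigma'$ be the first time at or after $\max\{0,t-T_0\}$ at which the whole alarm plays $d$. By Step 2 and Lemma 5(f), $\sigma'\le t$ with probability tending to one.

Start the alarm's chain from Lemma 4(a) at $\sigma'$. Its walls have volume $\Omega(M^{1.2})$, and the comparison holds while the state is guarded. By Lemma 3, the alarm also plays $d$ at time $t$ with probability tending to one. All the estimates are uniform in $t$ and in the initial prevalence. ∎

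### F. How a Convention Falls

We now show that the invader can use fuse $j$. The triggers it can set off are all too slow to interrupt the cells of type $j$.

**Lemma 7.** From any admissible state with profile $\vec d$, the process reaches $\vec c$ within $e^{O(B_j)/\tau}$ steps with probability at least $e^{-O(B_j)/\tau}$.

*Proof.* Wait, switch the last class of fuse $j$ to $c$, and convert the rest of that fuse by (P2). This script costs $O(B_j)$. Restart the clock in the resulting $d$-calm state, and put $T_2=\lceil\exp(p_j^2\log M/\tau)\rceil$.

Call $R$ *ready* if the advantage of $c$ for its members is at least $-M^{0.4}$. Call each of the following events a *failure*:

1. $R$ is not thin.
2. A wall of Lemma 4(b) is not thin.
3. More than $M^{1.35}$ leaves play $c$.
4. More than an $\varepsilon$ fraction of some class of fuse $j$ plays $d$.

Let $\zeta$ be the first time at which $R$ is ready or a failure occurs. Before $\zeta$, the state is $d$-calm. We show that the probability of a failure at a time $\zeta\le T_2$ tends to zero.

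For failure 1, apply Lemma 2 to $R$ with $J=0$ and $f_v=M^{0.4}$. A set that is not thin has potential at most $-\varepsilon M^{1.4}$.

For failures 2 and 3, use the chain of Lemma 4(b). Its walls have volume $\Omega(r_j^2)$. A set that is thin in those walls and contains $M^{1.35}$ leaves has potential at most $-\Omega(M^{1.35})$.

For failure 4, use the chain of Lemma 4(e), whose walls have volume $\Omega(B_j)$.

By (5), all these quantities exceed $p_j^2\log M$ in magnitude by a power of $M$. Lemmas 2 and 3 therefore give the claim.

Up to $\zeta$, each cell of type $j$ dominates its lower chain from Lemma 4(d). From any subset, that chain reaches the whole cell in a fixed number of steps with probability at least $e^{-O(p_j^2)/\tau}$. By Doeblin's bound, the total variation distance between its law at time $T_2$ and its Gibbs law tends to zero. By Lemma 4(d), the Gibbs law concentrates on the whole cell.

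Consequently, with probability tending to one, by time $T_2$ the process visits a $d$-calm state in which either $R$ is ready or all of $K_j$ plays $c$.

If $R$ is ready, switch its $M$ members to $c$. Their neighbors do not move and $q$ changes by at most $2M^{-0.6}$, so each switch costs $O(M^{0.4})$. The total is $O(M^{1.4})=O(B_j)$. If all of $K_j$ plays $c$, switch $O_j$ at no cost by (P2). In either case, Lemma 5(b) then leads to $\vec c$. ∎

### G. Proof of Theorem 1

*Proof.* Let $\lambda\in\Lambda_d$. Let $s_d(\lambda)$ lie in band $k$, and let $s_{1-d}(\lambda)$ lie in band $j$.

Apply Lemma 5(d), followed if necessary by Lemma 7 with $d$ as the invader. From every admissible state, the process reaches $\vec d$ within $e^{O(B_k)/\tau}$ steps with probability at least $e^{-O(B_k)/\tau}$.

Let $T=e^{\Omega(B_j)/\tau}$ be the horizon of Lemma 6. By (4), $B_k=o(B_j)$. So for large $M$, repeated attempts reach $\vec d$ within $T$ steps with probability tending to one, uniformly over admissible states.

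Take any $t$ so large that the state at time $t-T$ is admissible. Let $\sigma$ be the first visit to $\vec d$ at or after time $t-T$. Then $\sigma\le t$ with probability tending to one. Lemma 6 and the strong Markov property at $\sigma$ give $\Pr(a^t=\vec d\,)\to1$ as $\tau\to0$, uniformly over all such $t$.

All requirements on $\varepsilon$ and $M$ were uniform over $\lambda\in\Lambda$. Hence one graph serves every $\lambda\in\Lambda_0\cup\Lambda_1$. ∎

## VI. Conclusion

When $\gamma<\beta_1<\beta_0$, the coupling of [1] identifies two ranges of incentives in which every network selects the same convention. Between them, a suitable network realizes any measurable pattern of selection, up to arbitrarily small measure. This holds however slightly precautions reduce transmission, although the window narrows with the effect.

Our graphs are very large, have large degrees, and are analyzed by letting time grow before the noise vanishes. It remains open whether similar reversals occur with a fixed degree bound or on moderate time scales. The construction also says nothing about the single incentive $\lambda^*$, at which the two conventions invade with equal strength.
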